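\documentclass[leqno,12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\qo}{q^{\rm old}}
\newcommand{\qc}{q^{\rm copy}}
\newcommand{\qn}{q^{\rm new}}
\newcommand{\qr}{q^{\rm rec}}

\begin{document}
\title{Trade-Off Curves In The $\mathbb{L}^\infty/\mathbb{L}^1$ Duality:\\ A Smoothness Threshold In High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goreac and Rapaport proved that the least budget under a peak constraint and the least peak under a budget constraint are generalized inverses when they are lower semi-continuous. We ask which trade-off curves can occur. We consider control-affine systems, with controls in a polytope, whose trajectories all reach in bounded time a region where cost and constraint no longer matter. In each dimension $n\geq13$, every normalized non-increasing right-continuous function is exactly the curve of a single-input system with $C^\infty$ dynamics and cost, and a constraint function of class $C^r$ for all $r<n$. The exponent $n$ is sharp: some decreasing $C^1$ functions are the curve of no such system with data of class $C^r$, $r>n$. In the plane, under the same reaching condition, the jumps of the curve can accumulate at a positive level only if it is a critical value of the constraint function, assumed $C^1$.
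\end{abstract}

\section{Introduction}

Let $x^{x_0,u}$ be the trajectory issued from $x_0$ of a control system in $\R^n$. A control $u(\cdot)$ has a peak and a cost,
\[
H(u):=\sup_{t\geq0}h(x^{x_0,u}(t)),\qquad G(u):=\int_0^\infty g(x^{x_0,u}(t),u(t))\,dt,
\]
and each can be minimized under a bound on the other:
\[
\overline V(x_0;g_0):=\inf\{H(u):G(u)\leq g_0\},\qquad
\underline V(x_0;h_0):=\inf\{G(u):H(u)\leq h_0\}.
\]
Goreac and Rapaport \cite[Proposition 3, Theorem 4]{GR} show that, when lower semi-continuous, these functions are non-increasing, right-continuous and generalized inverses of each other. In the planar models that have been solved explicitly \cite{AFG,MR1,MR2}, the curve $\underline V(x_0;\cdot)$ is much better behaved. One may therefore hope that smooth data allow a stronger conclusion, such as a true inverse on some intervals.

Theorem \ref{ThMain} determines how much smoothness is needed before \emph{any} stronger conclusion about the curve is possible. We work with control-affine systems, polytopal control sets and a uniform reaching time. For $n\geq13$, data with fewer than $n$ derivatives produce every normalized non-increasing right-continuous function. Data with more than $n$ derivatives do not. For $3\leq n\leq12$ we only locate the threshold in $[n-1,n]$, and for $n\geq 3$ we do not decide the case of exactly $n$ derivatives.

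\medskip
Two lines of earlier work are relevant.
\begin{enumerate}
\item Continuity under state constraints is usually derived from inward pointing conditions \cite{Soner,FV}. For affine systems with quadratic cost, the value as a function of the end-point can be discontinuous \cite{Trelat}, but is continuous on an open dense subset of the interior of the attainable set \cite{BB}. Pareto fronts for integral constraints are computed in \cite{KV}. We know of no earlier result relating the attainable curves to the smoothness and the dimension.
\item Whitney's construction \cite{Whitney} adapts easily to our question and reaches the exponent $n-1$ (Section \ref{SecWhitney}). Infinitely many binary choices, as in Kupka's example \cite{Kupka}, have recently been built into smooth control systems in finite time to disprove Sard properties \cite{LRT,WZ}. We use such accumulating choices too. To obtain a \emph{prescribed} curve, our system must also remember its choices and consult a table. Storing words in real coordinates is classical in the simulation of machines by differential equations \cite{Branicky}. The new point is a table that fills all $n$ dimensions, including the direction of time. The matching obstruction follows the entropy method of Vitushkin and Kolmogorov (see \cite{KT}).
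\end{enumerate}

Section \ref{SecPrelim} fixes the assumptions. Section \ref{SecMain} states and proves the main result. Section \ref{SecPlane} shows that planar systems are much more rigid.

\section{Preliminaries}\label{SecPrelim}

\subsection{Dynamics and Assumptions}

We consider $\dot x=f(x,u)$, $x(0)=x_0\in\Omega\subset\R^n$, with measurable controls valued in $U$.

\begin{ass}\label{ass1}
$U$ is a compact metric space. The set $\Omega$ is compact, forward invariant and has non-empty interior. The maps $f$, $g\geq0$ and $h$ are continuous, and Lipschitz in $x$ uniformly in $u$. The sets $\{(f(x,u),g(x,u)+z):u\in U,\ z\geq0\}$ are convex.
\end{ass}

\begin{ass}\label{ass2}
There are a compact forward invariant set $L\subset\Omega$ and a time $T$ such that $x^{x_0,u}(T)\in L$ for every control. On $L$ one has $\min_{u\in U}g(\cdot,u)=0$ and $h\leq0$.
\end{ass}

Assumption \ref{ass1} contains both standing assumptions of \cite{GR}. Assumption \ref{ass2} strengthens the reaching condition of \cite[Proposition 7]{GR}: it concerns all trajectories, and the constraint is void on $L$ at all levels $h_0\geq0$.

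A system satisfying both assumptions is called \emph{affine of class $C^r$} if $U$ is a convex polytope of any dimension, $f$ and $g$ are affine in $u$, and their coefficients and $h$ are restrictions of $C^r$ maps on $\R^n$. Here $r\geq1$ is real, and $C^r$ is the H\"older class when $r$ is not an integer.

\subsection{The Trade-Off Curves}

We use the Filippov--Cesari theorem \cite{Cesari} in the following form. Under Assumption \ref{ass1}, any sequence of trajectories on a compact interval has a subsequence converging uniformly to a trajectory, generated by a control whose cost is at most the lower limit of the costs.

\begin{proposition}\label{PropFinite}
Under Assumptions \ref{ass1} and \ref{ass2}, for $h_0\geq0$,
\[
\underline V(x_0;h_0)=\inf\Big\{\int_0^Tg(x^{x_0,u},u)\,dt:\ \max_{[0,T]}h(x^{x_0,u})\leq h_0\Big\}.
\]
This infimum is attained when finite, and it is right-continuous in $h_0$.
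\end{proposition}
\begin{proof}
After time $T$ the constraint holds automatically. Cut $[T,\infty)$ into intervals of lengths $\varepsilon/m$, $m\geq1$. On each, use a constant control for which $g$ vanishes at the starting point. The cost after $T$ is then $O(\varepsilon^2\sum m^{-2})$, which proves the formula. The Filippov--Cesari theorem gives attainment and lower semi-continuity, and monotonicity gives right-continuity.
\end{proof}

Let $\mathcal M$ be the set of non-increasing right-continuous functions $\phi:[0,1]\to[0,1]$ with $\phi(1)=0$, extended by $0$ to $[1,\infty)$. The normalization only fixes origins and units. A system \emph{realizes} $\phi$ if $\underline V(x_0;\cdot)=\phi$ on $[0,\infty)$.

The completed graph of $\phi$ consists of the points $(h_0,g_0)$ with $h_0\in[0,1]$ and $\phi(h_0)\leq g_0\leq\phi(h_0-)$, where $\phi(0-):=1$. For $\lambda\in[0,1]$, it meets the line $h_0-g_0=2\lambda-1$ at a single point $(a(\lambda),b(\lambda))$. The functions $a$ and $-b$ are non-decreasing and $2$-Lipschitz. A system with $h(x_0)=0$ realizes $\phi$ as soon as
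\begin{equation}\label{goal}
\begin{cases}
G(u)\geq\phi(H(u))\text{ for every control }u,\\
\text{each }(a(\lambda),b(\lambda))\text{ equals }(H(u),G(u))\text{ for some control }u.
\end{cases}
\end{equation}

For a closed dyadic interval $I\subset[0,1]$ of generation $j$, that is, of length $2^{-j}$, put
\[
a_I:=\min_Ia,\qquad b_I:=\min_Ib,\qquad \alpha_I:=\max_Ia-a_I\leq2^{1-j}.
\]
The point $(a_I+\alpha_I,b_I)$ lies on the completed graph. Hence
\begin{equation}\label{slack}
b_I<\phi(h_0)\ \Longrightarrow\ h_0<a_I+\alpha_I .
\end{equation}

\section{The Main Results}\label{SecMain}

\subsection{The Smoothness Threshold}

\begin{theorem}\label{ThMain}
$ $
\begin{enumerate}
\item Let $n\geq13$. Every $\phi\in\mathcal M$ is realized by a system in $\R^n$ that satisfies Assumptions \ref{ass1} and \ref{ass2} and has the form
\[
\dot x=f_0(x)+uf_1(x),\qquad u\in[-1,1],\qquad g=g(x).
\]
The maps $f_0,f_1,g$ are $C^\infty$. The function $h$ has no critical point and is of class $C^r$ for every $r<n$.
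\item Let $n\geq3$ and $1\leq r<n-1$. Every $\phi\in\mathcal M$ is realized by an affine system of class $C^r$ in $\R^n$.
\item Let $X:=\{\phi\in C^1([0,1]):\phi(1)=0,\ -1\leq\phi'\leq-\frac12\}\subset\mathcal M$, with the $C^1$ distance. The elements of $X$ realized by an affine system of class $C^r$ in $\R^n$, for some $n$ and some $r>n$, form a meagre subset of this complete space.
\end{enumerate}
\end{theorem}

\begin{remark}
The systems of points 1 and 2 satisfy \eqref{goal}. So both problems have optimal controls whenever they are feasible, and $\overline V(x_0;g_0)=\min\{h_0\geq0:\phi(h_0)\leq g_0\}$. Any countable subset of $(0,1]$ can be the set of positive jump levels of $\underline V$. Either value function can be singular, or a homeomorphism with no H\"older exponent. On the other hand, point 3 gives a $C^1$ curve that no $C^\infty$ affine system realizes in any dimension.
\end{remark}

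\subsection{Proof of point 1: the construction}

The controller will select nested dyadic intervals, one per stage, and the system will raise the peak to $a_I$ and the cost to $b_I$. By \eqref{slack}, an obstacle of height $\alpha_I$ is enough to make cheating useless. The increments are stored as bumps of $h$. A typical bump of generation $j$ has height $2^{-j}$, so it needs width $2^{-j/r}$. For $r$ close to $n$, the $2^j$ bumps must therefore spread in every direction. Computations then have to take place in the low-order digits of the coordinates, and the visit to the correct bump is verified only afterwards.

The state is $(\theta,p,y,q)\in\R^3\times\R^d$, with $d=n-3\geq10$, and $x_0=0$. We take
\[
\dot\theta=1,\qquad\dot p=u,\qquad h=y+k,
\]
with $k$ defined below. Ten coordinates of $q$ are grouped into $\qo,\qc,\qn\in\R^2$ and $\qr\in\R^4$. In this subsection $|\cdot|$ is the maximum norm, and $e_1,e_2$ are the first basis vectors of $\R^d$.

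\subsubsection*{Scales and addresses}

Stage $j$ uses the following numbers, whose index $j$ is omitted when possible:
\[
s=n-j^{-1/2},\quad \ell=\Big\lceil\frac j{n-2}\Big\rceil,\quad \mu=2^{-\lceil\sqrt j/n^2\rceil},\quad \sigma=2^{-j/8},\quad\eta=2^{-9j/10}.
\]
For $I$ of generation $j$, let $\delta_I$ be the least integer power of $2$ with $\delta_I\geq\max(\alpha_I^{1/s},2^{-\ell})$. Then $\delta_I\leq4\cdot2^{-j/n}$. We only use $j\geq j_0$, with $j_0$ large depending on $n$. Since $n-2\geq11$, we may assume
\begin{equation}\label{scales}
\begin{gathered}
100\sigma<2^{-\ell}\leq\delta_I\leq\frac{\mu}{100j},\qquad \alpha_I\leq\delta_I^s\leq\delta_I,\\
2^{1-j}<\frac{\mu\eta}2,\qquad\frac{2\eta}\sigma\leq\frac{2^{-3\ell}}{100}.
\end{gathered}
\end{equation}
Note also that $\eta_j/2<\eta_{j+1}$.

The $\delta_I$ take at most $j$ values. Give each value $\delta$ a cube $Q_\delta\subset[0,\mu/2]^d$ of side $\mu/(4j)$, these cubes being at mutual distance at least $\mu/(4j)$. A \emph{$\delta$-site} is a triple
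\[
(z,\tau,\pi)\in(5\delta\Z^d\cap Q_\delta)\times(5\delta\Z\cap[\tfrac14,\tfrac34])\times(\delta\Z\cap[0,\tfrac12]).
\]

\begin{lemma}\label{LemSites}
For $j_0$ large, one can give each $I$ of generation $j$ a $\delta_I$-site $(z_I,\tau_I,\pi_I)$ so that $|a_I-a_{I'}|>5\delta_I$ whenever $I\neq I'$ have the same site.
\end{lemma}
\begin{proof}
Fix $\delta$. At most $C\delta^{1-s}$ intervals $I$ with $\delta_I=\delta$ have $a_I$ in a given segment of length $5\delta$. Indeed, if $\delta>2^{-\ell}$, the segments $(a_I,a_I+\alpha_I)$ are disjoint and longer than $(\delta/2)^s$. If $\delta=2^{-\ell}$, there are at most $2^j\leq\delta^{2-n}\leq\delta^{1-s}$ intervals in all.

There are at least $C^{-1}(\mu/j)^d\delta^{1-n}$ $\delta$-sites, and
\[
(\mu/j)^d\,\delta^{s-n}\geq C^{-1}j^{-d}\,2^{-d\sqrt j/n^2}\,2^{\sqrt j/n}=C^{-1}j^{-d}\,2^{3\sqrt j/n^2}\longrightarrow\infty .
\]
It is therefore enough to list the intervals with $\delta_I=\delta$ from left to right and assign the $\delta$-sites cyclically.
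\end{proof}

Put
\[
\rho_I:=\big(\pi_I,\ \delta_I,\ \delta_I\tau_I,\ 3\delta_I\tau_I^2+\delta_I^3/16\big)\in[0,1)^4 .
\]
Its entries are written exactly with $\ell$, $\ell$, $2\ell$ and $3\ell+4$ binary digits. Each coordinate of $z_I$ is written with the digits of weights between $2^{-\ell}$ and $\mu/2$. For $c\in\{0,1\}$, let $w_{I,c}\in\{0,1\}^N$ be the word formed by all these digits, followed by $c$. Its length satisfies $N\leq(n+4)\ell+5$.

Decoding the digits defines maps $Z:\{0,1\}^N\to2^{-\ell}\Z^d$ and $R:\{0,1\}^N\to[0,1)^4$, linear in the letters, such that
\[
Z(w_{I,c})=z_I+\mu ce_1,\qquad R(w_{I,c})=\rho_I .
\]
Let $E(w)=E_j(w)\in\eta\Z^2$ be $\eta$ times the pair of integers whose binary digits are the two halves of $w$. This map is injective and linear in the letters. Moreover $|E(w)|\leq\sigma$ for $j_0$ large, because
\[
\frac{n+4}{2(n-2)}\leq\frac{17}{22}<\frac9{10}-\frac18 .
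\]

\subsubsection*{Elementary steps}

Fix four smooth functions on $\R$:
\begin{itemize}
\item $\zeta$, with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$;
\item $\chi\geq0$, supported in $[-1,0]$, with integral $1$;
\item $\omega$, non-decreasing, equal to $0$ on $(-\infty,\frac38]$ and to $1$ on $[\frac58,\infty)$;
\item $\psi$, non-decreasing, equal to the identity on $[-2,2]$, constant near $\pm\infty$, with $|\psi|\leq3$.
\end{itemize}

A \emph{step} prescribes $\dot y\geq0$, $\dot q$, $g\geq0$ and $k$ as smooth functions of $(p,y,q)$ and of a local time $t\in[-5,5]$. They vanish for $|t|\geq2$, and those not mentioned are zero. Only $\dot q$ may depend on $u$, and it does so affinely. Steps are run one after another, and will be rescaled at the end.

Given $I$, a trajectory is \emph{tight} on a sequence of steps if $y\geq a_I$ and $h<a_I+\alpha_I$ throughout. Since $y$ is non-decreasing and $h=y$ at the end of each step, it then satisfies
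\begin{equation}\label{tight}
k<\alpha_I<\mu\eta/2,\qquad a_I\leq y\leq a_I+\delta_I .
\end{equation}
A trajectory is \emph{clean} if $k\leq0$ throughout and $p=0$ at both ends of each step.

\medskip\noindent\textbf{Choice.} Let $v$ be an increment of $(y,q,\text{cost})$, with $|v|\leq2\mu$ and non-negative first and last entries. Set
\[
(\dot y,\dot q,g)=\chi(t)\,\omega(p)\,v,\qquad k=\mu\,\zeta(t)\,\zeta(8p-4).
\]
Along a tight trajectory, $p$ avoids $[\frac38,\frac58]$ for $|t|\leq1$. So exactly $0$ or exactly $v$ is added. Both outcomes can be obtained cleanly, by keeping $p=0$ or $p=1$ on $[-2,2]$.

A succession of choices lets the controller pick a word and adds a prescribed linear function of its letters. We call this \emph{guessing} the word.

\medskip\noindent\textbf{Test.} To test an affine inequality $\Lambda(q)\leq0$, set $k=\mu\,\zeta(t)\,\psi(\Lambda(q))$. If the inequality holds, the step is clean with $p=0$. A tight trajectory has $\Lambda(q)<\eta/2$ by \eqref{tight}. Equalities and bounds on $|q|$ are tested coordinate by coordinate, as pairs of inequalities whose linear parts have coefficients in $\{0,\pm1\}$.

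\medskip\noindent\textbf{Table.} Let $\beta(I,c)\in\{0,1\}$ be given for all $I$ of generation $j$ and $c\in\{0,1\}$. The variable $P:=p+t$ is non-decreasing, since $\dot P=1+u$. Set
\[
\frac{d\qr}{dt}=\sigma\Big(\chi(t)\psi(P),\ \zeta(t)(1+u),\ t\,\zeta(t)(1+u),\ 3t^2\zeta(t)(1+u)\Big).
\]
Thus $\qr$ moves by at most $32\sigma$ during the step. Denote its total increment by $\sigma\rho$. Set also $k=\sum_{I,c}k_{I,c}$, where
\[
k_{I,c}=\delta_I^s\,\zeta\Big(\frac{t-\tau_I}{\delta_I}\Big)\,\zeta\Big(8\frac{P-\pi_I}{\delta_I}-4\Big)\,\zeta\Big(\frac{y-a_I}{\delta_I}\Big)\prod_{i=1}^d\zeta\Big(\frac{q_i-(z_{I,c})_i}{\delta_I}\Big)
\]
and $z_{I,c}:=z_I+\mu ce_1+\mu(1-\beta(I,c))e_2$. The bump is placed on the wrong answer. By \eqref{scales} and Lemma \ref{LemSites}, the bumps have disjoint supports.

The \emph{reference path} of $I$ is defined on $[-2,2]$ as follows. It has $P=\pi_I$ up to time $\tau_I-\delta_I/4$, slope $2$ up to time $\tau_I+\delta_I/4$, and $P=\pi_I+\delta_I$ afterwards. It extends to an admissible path with $p(\pm5)=0$, and direct integration gives $\rho=\rho_I$. Conversely, these four numbers locate any path.

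\begin{lemma}\label{LemMoments}
If $|\rho-\rho_I|\leq\delta_I^3/100$, then $P(t)=\pi_I+\delta_I/2$ for some $t$ with $|t-\tau_I|\leq\delta_I$.
\end{lemma}
\begin{proof}
Drop the index $I$ from $\delta,\tau,\pi$. The measure $m=\zeta(t)\,dP$ is non-negative and has mass at least $\frac{99}{100}\delta$. The last three entries of $\rho$ give
\[
\int(t-\tau)^2\,dm\leq\frac{\delta^3}{48}+\Big(\frac13+2+1\Big)\frac{\delta^3}{100}<\frac{\delta^3}{16}.
\]
So $m$ has mass at most $\delta/16$ outside $[\tau-\delta,\tau+\delta]$. The first entry and the mean value theorem give $t_*\in[-1,0]$ with $|P(t_*)-\pi|\leq\delta/100$. Since $m=dP$ on $[-1,1]$, we obtain $P(\tau-\delta)<\pi+\delta/2<P(\tau+\delta)$.
\end{proof}

\subsubsection*{Reading one digit}

\begin{lemma}\label{LemRead}
Let $\beta$ be as above, and let $v$ be an increment of $(y,\qn,\text{cost})$ with entries in $[0,\sigma]$. There is a sequence of $O(j)$ steps with the following properties, for every $(I,c)$. Suppose that initially $\qo=E(w_{I,c})$, $|\qn|\leq\sigma$, $|\qr|\leq\eta$, and the other coordinates of $q$ are zero.
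\begin{enumerate}
\item A tight trajectory adds exactly $\beta(I,c)v$ to $(y,\qn,\text{cost})$. It ends with $|\qr|\leq\eta/2$ and with the remaining coordinates of $q$ at their initial values.
\item Suppose also that initially $p=0$ and $\qr=0$, and that $y$ lies in $[a_I,a_I+\alpha_I]$ both before and after this addition. Then a clean trajectory has the same effect and ends with $\qr=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sequence is the following.
\begin{enumerate}
\item[(a)] Guess a word $w$ and a letter $\iota$. Add $Z(w)+\mu\iota e_2$ to $q$. In addition, add $E(w)$ to $\qc$, add $-\sigma R(w)$ to $\qr$, and add $\iota v$.
\item[(b)] Run the table step for $\beta$.
\item[(c)] Guess $(w',\iota')$ and subtract $Z(w')+\mu\iota'e_2$ from $q$. Test $|q|\leq40\sigma$, $\qo=\qc$ and $\qr=0$.
\item[(d)] Guess $w''$ and subtract $E(w'')$ from $\qc$. Test $\qc=0$.
\end{enumerate}
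Throughout (b), for either kind of trajectory,
\begin{equation}\label{near}
|q-Z(w)-\mu\iota e_2|\leq40\sigma<2^{-\ell}.
\end{equation}

1. By \eqref{near} and the first test, the vector $Z(w)-Z(w')+\mu(\iota-\iota')e_2$ has norm at most $81\sigma<2^{-\ell}$. It belongs to $2^{-\ell}\Z^d$, so it vanishes. The second test then gives $|E(w)-E(w_{I,c})|<\eta/2$, whence $w=w_{I,c}$. The third gives $|\qr|<\eta/2$, and so $|\rho-\rho_I|\leq2\eta/\sigma\leq\delta_I^3/100$.

Suppose that $\iota\neq\beta(I,c)$. Then $Z(w)+\mu\iota e_2=z_{I,c}$. At the time given by Lemma \ref{LemMoments}, all the cut-off factors of $k_{I,c}$ equal $1$, by \eqref{tight} and \eqref{near}. Hence $k\geq\delta_I^s\geq\alpha_I$, contrary to \eqref{tight}. Thus $\iota=\beta(I,c)$. Finally, $\qc\in\eta\Z^2$ after (d), so the last test forces $\qc=0$.

2. Take $w=w'=w''=w_{I,c}$ and $\iota=\iota'=\beta(I,c)$, and follow the reference path of $I$ in (b). All the tested relations hold. It remains to check that no bump $k_{I',c'}$ is met.

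By \eqref{near} and \eqref{scales}, the factors in $q$ vanish unless
\[
c'=c,\qquad 1-\beta(I',c)=\iota,\qquad\delta_{I'}=\delta_I,\qquad z_{I'}=z_I .
\]
In that case $I'\neq I$. The factor in $P$ vanishes on $\delta_I\Z$, so only the rising part of the path matters. This part misses the bump unless $(\tau_{I'},\pi_{I'})=(\tau_I,\pi_I)$. But then the two sites coincide, and the factor in $y$ vanishes by Lemma \ref{LemSites}.
\end{proof}

\subsubsection*{One stage}

For $I$ of generation $j$, a trajectory is \emph{in position $I$} if $y=a_I$, the cost spent so far is $b_I$, $\qo=E_j(w_{I,0})$, $|\qr|\leq\eta_j$, and the other coordinates of $q$ vanish. Let $I_0,I_1$ be the halves of $I$.

\begin{lemma}\label{LemStage}
There is a sequence of $O(j^3)$ steps, called stage $j$, such that the following holds for every $I$ of generation $j$. A tight trajectory starting in position $I$ ends in position $I_0$ or $I_1$. From position $I$ with $p=0$ and $\qr=0$, each of these two positions is reached by a clean trajectory ending with $\qr=0$.
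\end{lemma}
\begin{proof}
We describe the steps together with their effect, which is forced on tight trajectories and can be obtained cleanly.

First guess the last letter $c$, so that $\qo=E_j(w_{I,c})$. Each letter of the next word $w_{I_c,0}$ is a function of $(I,c)$. One use of Lemma \ref{LemRead} per letter therefore produces $\qn=E_{j+1}(w_{I_c,0})$.

The numbers $a_{I_c}-a_I$ and $b_{I_c}-b_I$ lie in $[0,2^{1-j}]$. Use Lemma \ref{LemRead} to add their binary digits of weights $2^{1-j},\dots,2^{-j^2}$ to $y$ and to the cost. There remains an increment $v_{I,c}\in[0,2^{-j^2}]^2$, which is added by the single step
\begin{equation}\label{rem}
(\dot y,g)=\chi(t)\sum_{I,c}v_{I,c}\,\zeta\Big(\frac{y-a_I}{\delta_I}\Big)\prod_{i=1}^2\zeta\Big(5\,\frac{\qo_i-E_j(w_{I,c})_i}{\eta}\Big).
\end{equation}
Indeed, the terms have disjoint supports, by the injectivity of $E_j$ and Lemma \ref{LemSites}. The cut-offs of the term $(I,c)$ equal $1$ along the trajectory, because $y$ remains in $[a_I,a_{I_c}]$.

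Next guess a word $w$, subtract $E_j(w)$ from $\qo$, and test $\qo=0$. Finally guess a word $w'$ of stage $j+1$, add $E_{j+1}(w')$ to $\qo$, subtract it from $\qn$, and test $\qn=0$. The tested vectors lie in $\eta_j\Z^2$ and $\eta_{j+1}\Z^2$. Since $\eta_j/2<\eta_{j+1}$, both tests force exact equality, and $|\qr|\leq\eta_{j+1}$ at the end.
\end{proof}

\subsubsection*{End of the proof}

\emph{Initial step.} Choose disjoint closed segments $J_I\subset[0,1]$ of positive length, one for each $I$ of generation $j_0$. Set $(\dot y,\dot q,g)=\chi(t)\Xi(p)$ and $k=\zeta(t)\omega_0(p)$. Here $\Xi$ is smooth and compactly supported, has non-negative first and last entries, and equals on $J_I$ the increment leading from $0$ to position $I$ with $\qr=0$. The smooth function $\omega_0$ equals $1$ outside $\bigcup J_I$ and $0$ at the midpoints. Every position $I$ can be reached cleanly. A trajectory with $h<1$ keeps $p$ in a single $J_I$ for $|t|\leq1$, so it ends in position $I$.

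\emph{Regularity.} After the initial step, run stages $j_0,j_0+1,\dots$ along the $\theta$-axis. In each step of stage $j$, contract time and $p$ by the factor $j^{-5}$, and multiply $\dot y,\dot q,g$ by $j^5$. This preserves the equation $\dot p=u$ and the effect of the step. The total duration $\Theta$ is finite, since stage $j$ lasts $O(j^{-2})$.

Fix $r$. Before rescaling, the data of a step of stage $j$ have $C^r$ norm $O(\mu_j)$, except possibly for $k$ in a table step. This includes \eqref{rem}, whose norm is $O(2^{-j^2}\eta^{-r})$. In a table step the supports are disjoint, so $k$ has norm $O(\max_I\delta_I^{s-r})$. This decays exponentially in $j$ if $r<n$. Rescaling and summing over a stage multiply these bounds by a power of $j$, while $\mu_j$ decays faster than any power. Hence the series defining $\dot y,\dot q,g$ converge in every $C^r$, and the series defining $k$ converges in $C^r$ for $r<n$. Only the tables make $k$ depend on $y$, and there $|\partial_yk|=O(\max_I\delta_I^{s-1})$. So $\partial_yh\geq\frac12$ for $j_0$ large.

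\emph{The assumptions.} Multiply $(\dot\theta,\dot p)$ by a smooth cut-off equal to $1$ for $\theta\leq\Theta+1$ and to $0$ for $\theta\geq\Theta+2$. For $K$ large, the set
\[
\Omega=\{0\leq\theta\leq\Theta+2,\ |(p,y,q)|\leq K(1+\theta)\}
\]
is forward invariant. Let $L=\Omega\cap\{\theta\geq\Theta+1\}$. Subtract from $h$ a smooth non-negative function of $\theta$ that vanishes for $\theta\leq\Theta$ and makes $h\leq0$ on $L$. Assumptions \ref{ass1} and \ref{ass2} now hold, with $T=\Theta+1$.

\emph{Verification of \eqref{goal}.} Given $\lambda$, take a clean trajectory through the positions of nested dyadic intervals containing $\lambda$. Its peak is $a(\lambda)$ and its cost is $b(\lambda)$.

Conversely, suppose that a control has $G<\phi(H)$. Then $H<1$, so the trajectory is in some position after the initial step. If it is in position $I$ at the start of a stage, then $b_I\leq G<\phi(H)$. By \eqref{slack} it is tight during that stage, and Lemma \ref{LemStage} applies. By induction it visits the positions of nested intervals shrinking to some $\lambda$. Therefore $H\geq a(\lambda)$ and
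\[
G\geq b(\lambda)\geq\phi(a(\lambda))\geq\phi(H),
\]
a contradiction. This proves point 1.\ \rule{0.5em}{0.5em}

\subsection{Proof of point 2: lower dimensions}\label{SecWhitney}

Choose $\varrho<\frac12$ with $2^{n-1}\varrho^r>1$. Place $2^{n-1}$ disjoint closed cubes of side $\varrho$ in the interior of $[0,1]^{n-1}$, and iterate by similarity. Label the cubes of level $j$ by the dyadic intervals of generation $(n-1)j$, respecting inclusion. For a cube of level $j\geq 1$ and label $I$, let $I^-$ be the label of its parent. Let $\zeta_I$ be a smooth cut-off with values in $[0,1]$, equal to $1$ on the cube and supported in the parent. We take these cut-offs self-similar, with disjoint supports at each level.

Put $\Gamma_I=(\max_Ia,\max_Ib)$ and
\[
(A,B):=\Gamma_{[0,1]}+\sum_I(\Gamma_I-\Gamma_{I^-})\,\zeta_I .
\]
Level $j$ contributes $O((2^{n-1}\varrho^r)^{-j})$ to the $C^r$ norm, so $A,B\in C^r$. On the limiting Cantor set, $(A,B)$ takes exactly the values $(a(\lambda),b(\lambda))$. Elsewhere it is a convex combination of some $\Gamma_I$ and $\Gamma_{I^-}$, so it is componentwise at least $(a(\lambda),b(\lambda))$ for $\lambda\in I$.

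Starting from the origin, with $u\in[-1,1]^{n-1}$, set
\[
\dot\theta=1,\quad\dot p=\chi(\theta-1)u,\quad g=\chi(\theta-2)B(p),\quad h=\zeta(\theta-4)A(p).
\]
Define the cut-off of $\dot\theta$, $\Omega$ and $L$ as above, with $\Theta=6$. Then $(H,G)=(A,B)(p(1))$, and $p(1)$ is arbitrary in $[-1,1]^{n-1}$. This gives \eqref{goal}.\ \rule{0.5em}{0.5em}

\subsection{Proof of point 3: the obstruction}

We use the estimate of Kolmogorov and Tikhomirov \cite{KT}: a bounded subset of $C^r([-K,K]^n)$ can be covered by $\exp(C\varepsilon^{-n/r})$ sets of uniform diameter at most $\varepsilon$, for $0<\varepsilon<1$.

Fix $n$, a rational $r>n$ and an integer $K$. Consider the affine systems for which $U$ has at most $K$ vertices, $T\leq K$, $\Omega\subset[-K,K]^n$, and the $C^r$ norms on this cube of $h$ and of $f(\cdot,u),g(\cdot,u)$ at the vertices $u$ are at most $K$. Writing controls as convex combinations of vertices, we may use the same simplex as control set for all of them. We may also take $T=K$. Let $Y\subset X$ be the set of elements of $X$ that they realize. There are countably many triples $(n,r,K)$, so it suffices to show that $Y$ is nowhere dense in $X$.

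Let two such systems realize $\phi,\tilde\phi\in Y$, and suppose that their data and initial points differ by at most $\varepsilon$. By Gronwall's lemma, the same control gives peaks and costs on $[0,K]$ that differ by at most $C\varepsilon$. Proposition \ref{PropFinite} yields $\tilde\phi(h_0+C\varepsilon)\leq\phi(h_0)+C\varepsilon$, and symmetrically. Both functions are $1$-Lipschitz, so $\|\phi-\tilde\phi\|_\infty\leq2C\varepsilon$. Hence $Y$, and also its closure, can be covered by $\exp(C'\varepsilon^{-n/r})$ sets of uniform diameter at most $\varepsilon$.

Suppose that this closure has an interior point $\phi$ relative to $X$. Since $X$ is convex and bounded, the closure contains $(1-\vartheta)\phi+\vartheta X$ for some $\vartheta>0$. Let $\xi\neq0$ be smooth, supported in $(0,1)$, with $|\xi'|\leq\frac14$. For every $M$, the $2^M$ functions
\[
h_0\mapsto\frac34(1-h_0)+\frac1M\sum_{i=0}^{M-1}c_i\,\xi(Mh_0-i),\qquad c_i\in\{0,1\},
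\]
belong to $X$ and are at mutual uniform distance $\|\xi\|_\infty/M$. It follows that $2^M\leq\exp(C''M^{n/r})$ for all $M$. This is impossible because $r>n$.\ \rule{0.5em}{0.5em}

\section{Comparison with planar models}\label{SecPlane}

The function $h$ in point 1 has no critical point, and yet the jumps of $\underline V$ can be dense. This cannot happen in the plane, even without any inward pointing condition.

\begin{theorem}\label{ThPlane}
Let $n=2$, let Assumptions \ref{ass1} and \ref{ass2} hold, and let $h\in C^1(\R^2)$. Let $D\subset(0,\infty)$ be the set of positive levels at which $\underline V(x_0;\cdot)$ is discontinuous. Then every positive accumulation point of $D$ is a critical value of $h$ on $\Omega$.
\end{theorem}

In particular, if $h$ is a coordinate, there are only finitely many jumps above any positive level. If $h\in C^2$, the closure of $D$ is negligible by Sard's theorem. So for $n=r=2$, some elements of $\mathcal M$ are not realized.

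\medskip
\begin{proof}
We may assume $x_0\notin L$, since otherwise $D$ is empty. Suppose that distinct levels $h_j\in D$ converge to a regular value $h_*>0$. By Proposition \ref{PropFinite}, the values $\underline V(x_0;h_j)$ are finite and the discontinuities are on the left. Let $x_j$ be optimal on $[0,T]$ at level $h_j$, and extend it by any control. Along a subsequence, $x_j$ converges locally uniformly to a trajectory $\gamma$ with $h(\gamma)\leq h_*$. Choose $T_0>0$, before $\gamma$ first meets $L$, such that $h(\gamma(t))\leq h_*/2$ for $t\geq T_0$.

\emph{Reduction to a scalar equation.} Extend $f$ and $g$ to $\R^2\times U$, keeping them continuous and Lipschitz in $x$. For $\theta\leq T_0$, the compact convex set $f(\gamma(\theta),U)$ does not contain $0$, since no trajectory can stop outside $L$. Separation and a partition of unity give a smooth unit vector $\nu(\theta)$ and $c>0$ with $\nu(\theta)\cdot f(\gamma(\theta),u)\geq2c$ on $[0,T_0]\times U$. If $\nabla h(x_0)\neq0$, we also arrange $\nabla h(x_0)\cdot\nu^\perp(0)\neq0$, by rotating $\nu$ slightly and decreasing $c$.

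For $|p|\leq\varrho$, with $\varrho$ small, put $\Phi(\theta,p)=\gamma(\theta)+p\,\nu^\perp(\theta)$ and
\[
\kappa(\theta,p,u)=\frac{\nu\cdot(\dot\gamma+p\,\dot\nu^\perp)}{\nu\cdot f(\Phi,u)},\qquad F(\theta,p,u)=\nu^\perp\cdot\big(\kappa f(\Phi,u)-\dot\gamma\big).
\]
These functions are bounded, measurable in $\theta$ and uniformly Lipschitz in $p$. Moreover $\kappa$ is bounded below by a positive constant. The equation $p'=F(\theta,p,v)$ is equivalent to $\frac d{d\theta}\Phi(\theta,p)=\kappa f(\Phi,v)$. So each solution with $p(0)=0$ gives a trajectory from $x_0$, through $dt=\kappa\,d\theta$, with cost $\int\kappa g\,d\theta$.

For large $j$, the initial part of $x_j$ has this form. To see it, consider $N(t,\theta)=\nu(\theta)\cdot(x_j(t)-\gamma(\theta))$ on a fixed thin strip around $t=\theta$, with $t\geq0$ and $\theta\in[0,T_0]$. It is Lipschitz, with $\partial_tN\geq c$, $\partial_\theta N\leq-c$ and $N(0,0)=0$. Also $N(\theta,\theta)\to0$ uniformly as $j\to\infty$. Its zero set is thus the graph of an increasing bi-Lipschitz function $t_j(\theta)$, and $x_j(t_j(\theta))=\Phi(\theta,p_j(\theta))$. Here $p_j'=F(\theta,p_j,v_j)$ for the reparametrized control $v_j$, and $p_j\to0$, $t_j(\theta)\to\theta$ uniformly.

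\emph{The constraint.} If $h(\gamma(\theta))=h_*$, then $\nabla h\cdot\nu^\perp\neq0$ at that point. For $\theta=0$ this was arranged. For $\theta>0$, the gradient would otherwise be a non-zero multiple of $\nu$, and $h\circ\gamma$ would be strictly monotone near an interior maximum. By compactness, after decreasing $\varrho$, there is $h^-\in(h_*/2,h_*)$ such that, for each $\theta$,
\begin{equation}\label{mono}
h(\Phi(\theta,\cdot))\text{ is strictly monotone on }[-\varrho,\varrho]\text{ or at most }h^-\text{ there.}
\end{equation}
Fix two large indices with $h^-<h_i<h_j$, such that $|p_i|,|p_j|<\varrho/2$ and $h(x_j(t))\leq h^-$ for $t\geq t_j(T_0)$.

\emph{A competitor.} For small $\varepsilon>0$, let $p^\pm$ solve $p'=F(\theta,p,v_j)$ with $p^\pm(0)=\pm\varepsilon$. Then $p^-<p_j<p^+$ and $|p^\pm-p_j|\leq C\varepsilon$. Put
\[
\tilde p=\max\big(p^-,\min(p_i,p^+)\big),\qquad S_\varepsilon=\{\theta:\ p^-<p_i<p^+,\ p_i\neq p_j\}.
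\]
Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. Hence $\tilde p$ is a solution starting from $0$, with control $v_i$ on $S_\varepsilon$ and $v_j$ elsewhere. As $\varepsilon\to0$, $\tilde p$ tends uniformly to $p_j$, and the measure of $S_\varepsilon\subset\{0<|p_i-p_j|\leq C\varepsilon\}$ tends to $0$. So the duration and the cost of $\tilde p$ converge to those of $p_j$.

At each $\theta$, either $\tilde p=p_i$ or $\tilde p$ lies strictly between $p_i$ and $p_j$. By \eqref{mono}, $h(\Phi(\theta,\tilde p))<h_j$. Continue this trajectory with the control that $x_j$ uses after $t_j(T_0)$. For small $\varepsilon$ its peak on $[0,T]$ is less than $h_j$, and its cost on $[0,T]$ tends to $\underline V(x_0;h_j)$. By Proposition \ref{PropFinite}, $\underline V(x_0;\cdot)$ is left-continuous at $h_j$, a contradiction.
\end{proof}

\end{document}
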